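\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{argmax}

\title{Nearly Optimal Policy Newton Methods for\\ Singular Distortion Riskmetrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many trajectories are needed to find an $\epsilon$-second-order stationary point ($\epsilon$-SOSP) of a distortion riskmetric (DRM) of the discounted reward in a finite-horizon Markov decision process. Pachal, Maniyar and Prashanth obtained $\mathcal O(\epsilon^{-3.5})$ for distortion functions $h$ with three bounded derivatives. That condition excludes the proportional hazard transform, the Wang transform and the usual probability weighting functions. We let the slope of $h$ blow up at $0$ and $1$, and show that the sample complexity is governed by $V_h(\epsilon)/\epsilon^3$, where
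\[
V_h(\epsilon)=1\vee\sup\{t(1-t)h'(t)^2:\ t(1-t)|h'(t)|\ge\epsilon\}.
\]
A trust-region policy Newton algorithm attains this rate after a constant rescaling of $\epsilon$. No algorithm improves on it, up to a rescaling of $\epsilon$ by the squared logarithm of the sample size. The rate is $\epsilon^{-3}$ for every previously covered distortion, for the Wang transform, and for $h(t)=t^\alpha$ with $\alpha\ge1/2$. It is $\epsilon^{-1-1/\alpha}$ for $\alpha<1/2$. For $h(t)=\exp(-\sqrt{-\log t})$ it is $\exp((1+o(1))\log^2(1/\epsilon))$, so no polynomial bound is possible.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually ranks policies by their expected return. In insurance, in finance and in models of human choice, outcomes are often weighted out of proportion to their probabilities. Distortion riskmetrics (DRMs) \cite{www} model this by passing each tail probability of the return through a distortion function $h$ before integrating.

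Several standard distortions are designed to magnify rare outcomes, and so have infinite slope at $0$ or $1$. We call such distortions \emph{singular}. Examples are the proportional hazard transform (PHT) \cite{wang95}, the Wang transform \cite{wang00}, and the weighting functions of Tversky and Kahneman \cite{tk} and of Prelec \cite{prelec}.

Pachal, Maniyar and Prashanth \cite{pmp} proved that a cubic-regularized policy Newton method finds an $\epsilon$-second-order stationary point ($\epsilon$-SOSP) of a DRM objective from $\mathcal O(\epsilon^{-3.5})$ trajectories. They require $h'$, $h''$ and $h'''$ to be bounded, so no singular distortion is covered. In particular, the PHT and the rank-dependent expected utility (RDEU) distortion drawn in their Figure~1 are excluded. We improve their rate, extend the guarantee to singular distortions, and show that the resulting dependence on $h$ is necessary.

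\begin{table}[ht]
\centering
\caption{Number of trajectories for an $\epsilon$-SOSP, see Definition~\ref{def:sosp} and Corollary~\ref{cor:rates}. A tilde hides logarithmic factors. The bounds in the second row hold with high probability, and the other upper bounds hold in expectation.}
\label{tab:compare}
\smallskip
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Objective}&\textbf{Upper bound}&\textbf{Lower bound}\\\hline
\cite{crpn}&Expected value&$\mathcal O(\epsilon^{-3.5})$&--\\\hline
\cite{khorasani,sun}&Expected value&$\tilde{\mathcal O}(\epsilon^{-3})$&--\\\hline
\cite{pmp}&DRM, $h',h'',h'''$ bounded&$\mathcal O(\epsilon^{-3.5})$&--\\\hline
This paper&DRM, $t(1-t)h'(t)^2$ bounded&$\mathcal O(\epsilon^{-3})$&$\tilde\Omega(\epsilon^{-3})$\\\hline
This paper&PHT $t^\alpha$, $\alpha<1/2$&$\mathcal O(\epsilon^{-1-1/\alpha})$&$\tilde\Omega(\epsilon^{-1-1/\alpha})$\\\hline
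This paper&RDEU $\exp(-\sqrt{-\log t})$&\multicolumn{2}{c|}{$\exp((1+o(1))\log^2(1/\epsilon))$}\\\hline
\end{tabular}
\end{table}

\paragraph{Our contributions.}
Table~\ref{tab:compare} places our rates next to the earlier ones.

First, we show that the DRM objective has a Lipschitz Hessian even for singular $h$, under the same policy assumptions as in \cite{pmp}. The reason is that a bounded score changes a small probability only by a bounded factor.

Second, we construct gradient and Hessian estimates whose errors depend on $h$ through a profile $V_h$, in place of bounds on its derivatives.

Third, we use these estimates in a trust-region Newton method. It finds an $\epsilon$-SOSP from $\mathcal O(V_h(c\epsilon)(\epsilon^{-3}+\epsilon^{-5/2}\log 2d))$ trajectories, where $d$ is the number of policy parameters. Under the hypotheses of the main theorem of \cite{pmp}, this is $\mathcal O(\epsilon^{-3})$ with no logarithmic factor.

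Finally, we prove a nearly matching lower bound for \emph{each} admissible distortion with $h'\not\equiv0$. It applies to all algorithms, including those that know the policy class, play policies outside it and reuse all their data.

\paragraph{Related work.}
First-order policy gradient guarantees for smooth distortions appear in \cite{vijayan}. For cumulative prospect theory, \cite{cpt} gives estimation bounds under H\"older continuous weights together with an asymptotically convergent optimization scheme, and \cite{lepel} gives a policy gradient theorem. We know of no earlier second-order guarantee for a singular distortion.

For the expected return, variance reduction lowers the SOSP rate of \cite{crpn} to $\tilde{\mathcal O}(\epsilon^{-3})$ \cite{khorasani,sun}. Faster rates are known under assumptions that we do not make, such as uniformly bounded variance of importance weights \cite{montenegro} or gradient domination \cite{cesani}. Lower bounds of order $\epsilon^{-3}$ are known for stochastic oracles \cite{arj1,arj2}, and for a black-box model of policy optimization that hides states and actions \cite{paczolay}. As \cite{paczolay} points out, such bounds do not apply directly to a learner who observes trajectories.

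We build on several known ideas. The fixed-radius trust-region step and its analysis through the Lagrange multiplier follow \cite{str}. Recursive variance reduction is due to \cite{sarah,spider}, and was combined with importance weights in \cite{xu}. Tracking the inner quantity of a nonlinear RL objective, with short steps to control the weights, appears in \cite{zhang,barakat}. The log-odds scale is a familiar way to describe weighting functions \cite{gw}. Our lower bound follows the chain principle of \cite{carmon,arj1}, and uses a periodic instance to keep the objective bounded, as in \cite{hz}. The new ingredients are the error bound of Lemma~\ref{lem:stable}, and a chain in which rare outcomes reveal the next step while common outcomes pay for it.

\section{Problem formulation}

Let $h:[0,1]\to\R$ have bounded variation, with $h(0)=0$. The DRM of a bounded random variable $X$ is
\[
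\rho_h(X)=\int_{-\infty}^0\bigl[h(\P(X>x))-h(1)\bigr]dx+\int_0^\infty h(\P(X>x))\,dx .
\]
Consider a Markov decision process (MDP) with finite state and action spaces, horizon $T$, discount factor $\gamma\in(0,1)$ and rewards $|r(s,a,s')|\le r_{\max}$. A policy $\pi_\theta$, $\theta\in\R^d$, induces a law $\P_\theta$ on trajectories $\tau$. The return $R(\tau)=\sum_{t<T}\gamma^tr(S_t,A_t,S_{t+1})$ lies in $[-M_r,M_r]$, where $M_r=r_{\max}/(1-\gamma)$. The objective to be maximized is its DRM,
\begin{equation}\label{eq:obj}
\rho_h(\theta)=\int_{-M_r}^{M_r}h\bigl(\P_\theta(R>x)\bigr)\,dx-M_rh(1).
\end{equation}
An algorithm knows $h$ and the policy class. It chooses policies adaptively and observes the resulting trajectories. We use the stationarity notion of \cite{pmp}.

\begin{definition}[\textbf{$\epsilon$-SOSP}]\label{def:sosp}
A random output $\bar\theta$ is an $\epsilon$-SOSP with constant $\varrho>0$ if
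\[
\E\|\nabla\rho_h(\bar\theta)\|\le\epsilon\qquad\text{and}\qquad\E\,\lambda_{\max}(\nabla^2\rho_h(\bar\theta))\le\sqrt{\varrho\epsilon}.
\]
\end{definition}

As in \cite{pmp}, we seek bounds that do not depend on the numbers of states and actions. Norms are Euclidean for vectors and spectral for matrices. We write $\sigma(u)=1/(1+e^{-u})$ and $w(t)=t(1-t)$, so that $\sigma'=w\circ\sigma$.

\section{DRM policy Hessian theorem for singular distortions}\label{sec:hess}

We make the following assumptions. Those on the policy hold for all $\theta$, $s$ and $a$.
\begin{itemize}
\item[(A1)] $\|\nabla\log\pi_\theta(a|s)\|\le M_d$.
\item[(A2)] $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$.
\item[(A3)] $h$ is three times differentiable on $(0,1)$. For some $B\ge1$, its total variation is at most $B$ and
\[
w(t)|h''(t)|+w(t)^2|h'''(t)|\le B\,(1+|h'(t)|),\qquad 0<t<1.
\]
\item[(A4)] $\theta\mapsto\nabla^2\log\pi_\theta(a|s)$ is $L_2$-Lipschitz.
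\end{itemize}
Assumptions (A1), (A2) and (A4) are those of \cite{pmp}. Assumption (A3) holds whenever $h',h'',h'''$ are bounded. It also holds for all the singular examples above, see Appendix~\ref{app:examples}.

Some smoothness inside $(0,1)$ is needed for Definition~\ref{def:sosp} to make sense. If one action is chosen with probability $\sigma(\theta)$ and pays $1$, while the other pays $0$, then $\rho_h=h\circ\sigma$.

\paragraph{Units.}
Let $G=\max\{TM_d,(TM_h)^{1/2},(TL_2)^{1/3}\}$. We take $G\theta$ as the parameter and divide the rewards by $2M_r$. Up to and including Theorem~\ref{thm:upper}, we may therefore assume that $G=1$ and $2M_r=1$. Then $l_\theta(\tau)=\sum_{t<T}\log\pi_\theta(A_t|S_t)$ satisfies
\begin{equation}\label{eq:units}
\|\nabla l_\theta\|\le1,\qquad\|\nabla^2l_\theta\|\le1,\qquad\|\nabla^2l_\theta-\nabla^2l_{\theta'}\|\le\|\theta-\theta'\|.
\end{equation}

The first lemma says that the derivatives of a probability are bounded in proportion to that probability.

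\begin{lemma}\label{lem:event}
Assume (A1), (A2) and (A4). Let $E$ be a set of trajectories with $a(\theta)=\P_\theta(E)>0$. Then
\[
\nabla a=\E_\theta[\one_E\nabla l_\theta],\qquad\nabla^2a=\E_\theta[\one_E(\nabla^2l_\theta+\nabla l_\theta\nabla l_\theta\tr)].
\]
Moreover $\|\nabla a\|\le a$, $\|\nabla^2a\|\le2a$, $\|\nabla^2\log a\|\le2$, and $\nabla^2\log a$ is $11$-Lipschitz.
\end{lemma}
\begin{proof}See Appendix~\ref{app:hess}.\end{proof}

This suggests viewing the distortion on the log-odds scale, through $g=h\circ\sigma$. For $\xi>0$, define
\begin{equation}\label{eq:V}
V_h(\xi)=1\vee\sup\bigl\{w(t)h'(t)^2:\ 0<t<1,\ w(t)|h'(t)|\ge\xi\bigr\},\qquad\cN_h(\xi)=\frac{V_h(\xi)}{\xi^3},
\end{equation}
with $\sup\emptyset=0$. Both functions are non-increasing. A tail probability $t$ contributes at most a constant times $w(t)|h'(t)|$ to the gradient, with sampling variance of order $w(t)h'(t)^2$. So $V_h(\xi)$ is the largest variance among the probabilities that matter at accuracy $\xi$.

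\begin{lemma}\label{lem:g}
Under (A3), $V_h(\xi)$ is finite for every $\xi>0$. For $p=1,2,3$ and all $u\in\R$,
\[
|g^{(p)}(u)|\le8B^3\qquad\text{and}\qquad|g^{(p)}(u)|\le6B\Bigl(\xi+\sqrt{V_h(\xi)\,\sigma'(u)}\Bigr).
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:hess}.\end{proof}

For a threshold $x$, let $E_+=\{R>x\}$, $E_-=\{R\le x\}$ and $a_\pm=\P_\theta(E_\pm)$. Let $\cX$ be the set of thresholds at which $a_+a_->0$. It does not depend on $\theta$, and its length is at most $1$. For $x\in\cX$, put $u=\log(a_+/a_-)$.

\begin{theorem}[\textbf{Gradient, Hessian and smoothness}]\label{thm:hess}
Under (A1)--(A4), we have $\nabla\rho_h=\int_\cX\Gamma\,dx$ and $\nabla^2\rho_h=\int_\cX\mathcal H\,dx$, where
\[
\Gamma=g'(u)\nabla u,\qquad\mathcal H=g''(u)\nabla u\nabla u\tr+g'(u)\nabla^2u.
\]
The Hessian $\nabla^2\rho_h$ is Lipschitz with constant $L=432B^3$, and $\sup\rho_h-\inf\rho_h\le B$.
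\end{theorem}
\begin{proof}See Appendix~\ref{app:hess}.\end{proof}

When $h$ has bounded derivatives, these are the formulas of \cite{vijayan,pmp} written in other variables.

\section{DRM policy gradient and Hessian estimation}\label{sec:est}

\paragraph{Estimating the two tails.}
Let $\theta_0,\theta_1,\dots$ be iterates with $\|\theta_{k+1}-\theta_k\|\le\Delta\le1$. Let $m$ and $b$ be batch sizes, and put $q=\lceil1/\Delta\rceil$. For each threshold and each of the two events $E=E_\pm$, we maintain an estimate $(\hat a_k,\hat p_k)\in\R^{1+d}$ of $(a(\theta_k),\nabla a(\theta_k))$. All thresholds and both events share the same trajectories.

If $q$ divides $k$, we draw $m$ trajectories from $\P_{\theta_k}$ and set
\begin{equation}\label{eq:refresh}
(\hat a_k,\hat p_k)=\frac1m\sum_{i=1}^m\one_E(\tau_i)\,\bigl(1,\nabla l_{\theta_k}(\tau_i)\bigr).
\end{equation}
Otherwise we draw $m'=\lceil\Delta m\rceil$ trajectories from $\P_{\theta_k}$ and set
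\begin{equation}\label{eq:recursion}
(\hat a_k,\hat p_k)=(\hat a_{k-1},\hat p_{k-1})+\frac1{m'}\sum_{i=1}^{m'}\one_E(\tau_i)\Bigl[(1,\nabla l_{\theta_k})-e^{l_{\theta_{k-1}}-l_{\theta_k}}(1,\nabla l_{\theta_{k-1}})\Bigr](\tau_i).
\end{equation}
In both cases, $b$ further trajectories from $\P_{\theta_k}$ give the following estimate of $\nabla^2a(\theta_k)$:
\begin{equation}\label{eq:Q}
\hat Q_k=\frac1b\sum_{i=1}^b\one_E(\tau_i)\bigl[\nabla^2l_{\theta_k}+\nabla l_{\theta_k}\nabla l_{\theta_k}\tr\bigr](\tau_i).
\end{equation}

\paragraph{DRM gradient and Hessian estimates.}
We drop the index $k$ and mark the event by $\pm$. Let $\clip_c(X)=X/\max\{1,\|X\|/c\}$. If $\hat a_+\le0$ or $\hat a_-\le0$, we set $\hat\Gamma=0$ and $\hat{\mathcal H}=0$. Otherwise we put
\begin{gather*}
\hat u=\log(\hat a_+/\hat a_-),\qquad z_\pm=\clip_1(\hat p_\pm/\hat a_\pm),\qquad Z_\pm=\clip_2(\hat Q_\pm/\hat a_\pm)-z_\pm z_\pm\tr,\\
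\hat z=z_+-z_-,\qquad\hat Z=Z_+-Z_-,\qquad\hat\Gamma=g'(\hat u)\hat z,\qquad\hat{\mathcal H}=g''(\hat u)\hat z\hat z\tr+g'(\hat u)\hat Z.
\end{gather*}
The estimates are
\begin{equation}\label{eq:est}
\widehat\nabla\rho_h(\theta_k)=\int_{-M_r}^{M_r}\hat\Gamma\,dx,\qquad\widehat\nabla^2\rho_h(\theta_k)=\int_{-M_r}^{M_r}\hat{\mathcal H}\,dx.
\end{equation}
The integrands are constant between consecutive observed returns, so both integrals are finite sums.

The next lemma is deterministic. It remains valid for events that are too rare to appear in the sample. For $x\in\cX$, define
\[
\zeta_\pm=|\hat a_\pm-a_\pm|+\|\hat p_\pm-\nabla a_\pm\|,\qquad\zeta'_\pm=\zeta_\pm+\|\hat Q_\pm-\nabla^2a_\pm\|,
\]
and let $D=\sum_\pm\zeta_\pm/\sqrt{a_\pm}$ and $D'=\sum_\pm\zeta'_\pm/\sqrt{a_\pm}$.

\begin{lemma}[\textbf{Stability}]\label{lem:stable}
Under (A1)--(A4), for every $x\in\cX$ and $\xi>0$,
\[
\|\hat\Gamma-\Gamma\|\le850B\bigl(\xi+\sqrt{V_h(\xi)}\,D\bigr),\qquad\|\hat{\mathcal H}-\mathcal H\|\le850B\bigl(\xi+\sqrt{V_h(\xi)}\,D'\bigr).
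\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:est}.\end{proof}

\section{Trust-region policy Newton algorithm}\label{sec:alg}

Our algorithm, TRPN-DRM, maximizes the estimated quadratic model over a ball of fixed radius:
\begin{equation}\label{eq:step}
\theta_{k+1}=\theta_k+s_k,\qquad s_k\in\argmax_{\|s\|\le\Delta}\Bigl\{\bigl\langle\widehat\nabla\rho_h(\theta_k),s\bigr\rangle+\tfrac12\bigl\langle\widehat\nabla^2\rho_h(\theta_k)s,s\bigr\rangle\Bigr\}.
\end{equation}
The iterates that share one batch \eqref{eq:refresh} stay within distance $(q-1)\Delta\le1$ of the point where it was drawn. By Lemma~\ref{lem:event}, every tail probability then changes by a factor of at most $e$, however small it is. This keeps the recursion \eqref{eq:recursion} accurate on the scale that Lemma~\ref{lem:stable} requires. Appendix~\ref{app:code} contains the pseudocode.

\section{Main results}\label{sec:main}

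We begin with the errors of the estimates \eqref{eq:est}.

\begin{lemma}\label{lem:error}
Under (A1)--(A4), for every iteration $k$ of TRPN-DRM and every $\xi>0$, with $V=V_h(\xi)$,
\begin{align*}
\E\|\widehat\nabla\rho_h(\theta_k)-\nabla\rho_h(\theta_k)\|&\le850B\Bigl(\xi+30\sqrt{V/m}\Bigr),\\
\E\|\widehat\nabla^2\rho_h(\theta_k)-\nabla^2\rho_h(\theta_k)\|&\le850B\Bigl(\xi+30\sqrt{V/m}+12\sqrt{V\log(2d)/b}\Bigr).
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:error}.\end{proof}

\begin{theorem}[\textbf{Convergence to an $\epsilon$-SOSP}]\label{thm:upper}
Assume (A1)--(A4), and let $0<\epsilon\le1$ and $\xi=\epsilon/(10^6B)$. Run TRPN-DRM for $N$ iterations from any $\theta_0$, with
\[
\Delta=\frac18\sqrt{\frac\epsilon L},\qquad N=\Bigl\lceil\frac B{L\Delta^3}\Bigr\rceil,\qquad m=\Bigl\lceil\frac{900V_h(\xi)}{\xi^2}\Bigr\rceil,\qquad b=\Bigl\lceil\frac{144V_h(\xi)\log2d}{\xi}\Bigr\rceil.
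\]
If $\bar\theta$ is drawn uniformly from $\theta_1,\dots,\theta_N$, then
\[
\E\|\nabla\rho_h(\bar\theta)\|\le\epsilon,\qquad\E\max\{0,\lambda_{\max}(\nabla^2\rho_h(\bar\theta))\}\le\sqrt{L\epsilon}.
\]
The number of trajectories is at most
\begin{equation}\label{eq:count}
C_B\,V_h(\xi)\bigl(\epsilon^{-3}+\epsilon^{-5/2}\log2d\bigr),
\end{equation}
where $C_B$ depends only on $B$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

In the original units, one applies the theorem with $\epsilon/(2M_rG)$ in place of $\epsilon$. The output is then an $\epsilon$-SOSP with constant $\varrho=2M_rG^3L$.

Theorem~2 of \cite{pmp} assumes that $h'$ is bounded, which makes $V_h$ bounded. It also restricts the accuracy to $\epsilon=\mathcal O(d^{-2/3})$, where the last term of \eqref{eq:count} is of lower order. So wherever that theorem gives $\mathcal O(\epsilon^{-3.5})$, Theorem~\ref{thm:upper} gives $\mathcal O(\epsilon^{-3})$.

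The next result shows that both factors in $V_h(\epsilon)/\epsilon^3$ are necessary. Here the algorithm may know everything except the transition probabilities, and may play arbitrary policies.

\begin{theorem}[\textbf{Lower bound for each distortion}]\label{thm:lower}
Let $h$ satisfy (A3) with $h'\not\equiv0$, and let $\varrho>0$. There are $c,C>0$, depending only on $h$ and $\varrho$, such that the following holds for all $0<\epsilon\le1$ and $n\ge1$. Suppose that an algorithm uses at most $n$ trajectories and returns an $\epsilon$-SOSP with constant $\varrho$ on every instance with three states, $T=r_{\max}=M_d=M_h=L_2=1$ and $d\le1/\epsilon$. Then
\[
n\ \ge\ c\,\cN_h\bigl(C\epsilon\log^2(2n)\bigr).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The hard instance hides roughly $1/\epsilon$ keys, which must be found in order. The return takes three values, so the objective involves two tail probabilities. The first is of constant size, and it grows by roughly $\epsilon$ with each key found. The second lies near a maximizer in \eqref{eq:V}, and it alone carries a hint about the next key. Reading one hint takes roughly $V_h(\epsilon)/\epsilon^2$ trajectories.

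To state the resulting rates, fix $\gamma$ and upper bounds $T,r_{\max},M_d,M_h,L_2\ge1$, and take $\varrho=2M_rG^3L$. Let $n^*(\epsilon)$ be the smallest number of trajectories with which some algorithm returns an $\epsilon$-SOSP on all instances that obey these bounds and have $\log2d\le\epsilon^{-1/2}$.

\begin{corollary}[\textbf{Minimax rates}]\label{cor:rates}
The following hold as $\epsilon\to0$.
\begin{enumerate}
\item[(i)] If $h$ satisfies (A3) and $0<\sup_tw(t)h'(t)^2<\infty$, then
\[
c\,\epsilon^{-3}/\log^6(1/\epsilon)\le n^*(\epsilon)\le C\epsilon^{-3}.
\]
This covers the mean, the Gini deviation, the dual power and Wang transforms, and the PHT and Tversky--Kahneman distortions with exponent $\alpha\in[1/2,1)$.
\item[(ii)] For the PHT and Tversky--Kahneman distortions with $0<\alpha<1/2$,
\[
c\,\bigl(\epsilon\log^2(1/\epsilon)\bigr)^{-1-1/\alpha}\le n^*(\epsilon)\le C\epsilon^{-1-1/\alpha}.
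\]
\item[(iii)] For Prelec's distortion $h(t)=\exp(-(-\log t)^\beta)$ with $0<\beta<1$,
\[
\log n^*(\epsilon)=(1+o(1))\bigl(\log(1/\epsilon)\bigr)^{1/\beta}.
\]
The RDEU distortion of \cite{pmp} is the case $\beta=1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:examples}.\end{proof}

\section{Conclusions}

The cost of finding a second-order stationary policy for a DRM is set by the profile $V_h$. Singularities up to a square root leave the rate at $\epsilon^{-3}$. Stronger power singularities raise the exponent, and Prelec's distortion rules out every polynomial rate.

Our two bounds differ by a squared logarithm in the accuracy, and we do not know whether this gap can be closed. The lower bound uses a number of actions that grows with $1/\epsilon$, so it does not exclude faster rates that depend on the size of the MDP. Distortions with a kink or jump inside $(0,1)$, such as those of CVaR and VaR, need a different notion of stationarity and are not treated here.

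\newpage
\appendix
\section*{Organization of the supplementary material}
Appendix~\ref{app:code} lists the algorithm. Appendix~\ref{app:examples} checks (A3) for the examples, computes their profiles and deduces Corollary~\ref{cor:rates}. Appendices~\ref{app:hess}, \ref{app:est} and~\ref{app:main} prove the remaining statements of Sections~\ref{sec:hess}, \ref{sec:est} and~\ref{sec:main}, in that order.

\section{TRPN-DRM algorithm pseudocode}\label{app:code}

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Input:} initial point $\theta_0$, radius $\Delta\le1$, batch sizes $m$ and $b$, iteration count $N$.

\textbf{For} $k=0,\dots,N-1$:
\begin{enumerate}
\item If $\lceil1/\Delta\rceil$ divides $k$, compute $(\hat a_\pm,\hat p_\pm)$ by \eqref{eq:refresh}. Otherwise update them by \eqref{eq:recursion}.
\item Compute $\hat Q_\pm$ by \eqref{eq:Q}.
\item Form the estimates \eqref{eq:est} and take the step \eqref{eq:step}.
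\end{enumerate}
\textbf{Output:} $\theta_k$, with $k$ uniform on $\{1,\dots,N\}$.
\end{minipage}}
\end{center}

\section{DRM examples}\label{app:examples}

All the examples below are smooth on $(0,1)$ and have bounded variation. So (A3) needs checking only near the endpoints.

\paragraph{Bounded slope.} If $h',h'',h'''$ are bounded, then (A3) holds and $wh'^2$ is bounded. The same is true of the dual power distortion $1-(1-t)^\alpha$ for every $\alpha\ge1$, since $(1-t)^{p-1}h^{(p)}(t)$ is bounded for $p=1,2,3$.

\paragraph{Power singularities.} Let $y$ be the distance from $t$ to an endpoint. Suppose that near this endpoint $h=f(y^\alpha,y)$, where $0<\alpha<1$, $f$ is smooth near $(0,0)$ and $\partial_1f(0,0)\ne0$. Then $|h'|\asymp y^{\alpha-1}$ and $h^{(p)}=\mathcal O(y^{\alpha-p})$, so (A3) holds there. Also $w|h'|\asymp y^\alpha$ and $wh'^2\asymp y^{2\alpha-1}$. For $\alpha\ge1/2$ the latter is bounded. For $\alpha<1/2$, the supremum in \eqref{eq:V} near this endpoint is reached at $y\asymp\xi^{1/\alpha}$, and has order $\xi^{2-1/\alpha}$.

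This applies to the PHT $t^\alpha$ at $0$, and to the Tversky--Kahneman function $t^\alpha/(t^\alpha+(1-t)^\alpha)^{1/\alpha}$ at both endpoints.

\paragraph{Wang transform.} Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Let $h(t)=\Phi(y-\lambda)$ with $y=\Phi^{-1}(t)$. Then
\[
h'=e^{\lambda y-\lambda^2/2},\qquad h''=\lambda h'/\varphi(y),\qquad h'''=\lambda(\lambda+y)h'/\varphi(y)^2.
\]
Thus $h'$ is unbounded for $\lambda\ne0$, although the table of examples in \cite{pmp} marks this distortion as having bounded derivatives. The tail bound $w(t)\le\Phi(-|y|)\le C\varphi(y)/(1+|y|)$ gives (A3), and shows that $wh'^2$ is bounded.

\paragraph{Prelec's distortion.} At $t=1$ it has a power singularity with exponent $\beta$, whose contribution to $V_h(\xi)$ is at most polynomial in $1/\xi$. Near $0$, put $y=\log(1/t)$. Then $h'=e^{\chi(y)}$ with $\chi(y)=y-y^\beta+(\beta-1)\log y+\log\beta$. Hence
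\[
th''=-\chi'h',\qquad t^2h'''=(\chi''+\chi'^2+\chi')h'.
\]
Since $\chi'$ and $\chi''$ are bounded for $y\ge1$, (A3) holds. As $y\to\infty$, we have $\log(wh')\sim-y^\beta$ and $\log(wh'^2)\sim y$. Therefore $\log V_h(\xi)\sim(\log(1/\xi))^{1/\beta}$.

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
These computations and Theorem~\ref{thm:upper} give the upper bounds. It follows that $\log(2n^*)=\mathcal O(\log(1/\epsilon))$ in (i) and (ii), and $\log(2n^*)=\mathcal O(\log^{1/\beta}(1/\epsilon))$ in (iii). For small $\epsilon$, the instances of Theorem~\ref{thm:lower} belong to the class that defines $n^*$. Inserting the bounds on $\log(2n^*)$ into that theorem gives the lower bounds, because $\cN_h$ is non-increasing.
\end{proof}

\section{Proofs of the claims in Section~\ref{sec:hess}}\label{app:hess}

\subsection{Proof of Lemma~\ref{lem:event}}
There are finitely many trajectories, and $\P_\theta(\tau)$ is $e^{l_\theta(\tau)}$ times a factor free of $\theta$. Differentiating gives the two formulas. With \eqref{eq:units}, they give $\|\nabla a\|\le a$ and $\|\nabla^2a\|\le2a$. Next,
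\begin{equation}\label{eq:loga}
\nabla^2\log a=\E_\theta[\nabla^2l_\theta+\nabla l_\theta\nabla l_\theta\tr\mid E]-\nabla\log a\,(\nabla\log a)\tr .
\end{equation}
This equals $\E_\theta[\nabla^2l_\theta\mid E]+\operatorname{Cov}_\theta(\nabla l_\theta\mid E)$, which has norm at most $2$.

The conditional law $\P_\theta(\cdot\mid E)$ has score $\nabla l_\theta-\nabla\log a$, of norm at most $2$. It is therefore $2$-Lipschitz in $\theta$ for the $\ell_1$ norm. The integrand in \eqref{eq:loga} has norm at most $2$ and is $3$-Lipschitz. So the first term of \eqref{eq:loga} is Lipschitz with constant $3+2\cdot2=7$. The second is Lipschitz with constant $2\cdot1\cdot2=4$.\qed

\subsection{Proof of Lemma~\ref{lem:g}}
Write $t=\sigma(u)$, $w=w(t)$ and $\psi(u)=w\,(1+|h'(t)|)$. The chain rule gives
\[
g'=wh',\qquad g''=w^2h''+w(1-2t)h',\qquad g'''=w^3h'''+3w^2(1-2t)h''+w(1-6w)h'.
\]
By (A3), $|g^{(p)}|\le(3B+1)\psi\le4B\psi$ for $p=1,2,3$.

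The function $\psi$ is locally Lipschitz, and $|\psi'|\le\psi+w^2|h''|\le2B\psi$ almost everywhere. Also $\int_\R\psi\,du=\int_0^1(1+|h'|)\,dt\le2B$. Thus $\psi$ and $\psi'$ are integrable. It follows that $\psi(u)\to0$ as $|u|\to\infty$, and that $\sup\psi\le\frac12\int|\psi'|\le2B^2$. This proves the first bound. It also shows that $\{t:w|h'|\ge\xi\}$ is a compact subset of $(0,1)$, so $V=V_h(\xi)$ is finite.

If $w|h'|\ge\xi$, then $w|h'|=\sqrt{w\cdot wh'^2}\le\sqrt{Vw}$. In every case $w\le\frac12\sqrt{Vw}$. Hence $\psi\le\xi+\frac32\sqrt{Vw}$, and the second bound follows.\qed

\subsection{Proof of Theorem~\ref{thm:hess}}
Outside $\cX$, the integrand in \eqref{eq:obj} does not depend on $\theta$. On $\cX$ it equals $g(u)$. The return takes finitely many values, so the integral is a finite sum, and the chain rule gives both formulas.

By Lemma~\ref{lem:event}, $\|\nabla u\|\le2$, $\|\nabla^2u\|\le4$, and $\nabla^2u$ is $22$-Lipschitz. By Lemma~\ref{lem:g}, the term $g''(u)\nabla u\nabla u\tr$ is then Lipschitz with constant $8B^3(8+16)$. The term $g'(u)\nabla^2u$ is Lipschitz with constant $8B^3(8+22)$. These add up to $432B^3$, and $\cX$ has length at most $1$. The last claim follows from \eqref{eq:obj}, since any two values of $h$ differ by at most $B$.\qed

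\section{Proofs of the claims in Section~\ref{sec:est}}\label{app:est}

\subsection{Proof of Lemma~\ref{lem:stable}}
Let $V=V_h(\xi)$. We have $\sigma'(u)=a_+a_-$, $\|\nabla u\|\le2$ and $\|\nabla^2u\|\le4$. Whenever they are defined, $\|\hat z\|\le2$ and $\|\hat Z\|\le6$. We also use that, for $\|Y\|\le c$,
\begin{equation}\label{eq:clip}
\|\clip_c(X)-Y\|\le(\|X\|-c)_++\|X-Y\|\le2\|X-Y\|.
\end{equation}

\emph{Case 1: $\zeta_+\le a_+/2$ and $\zeta_-\le a_-/2$.}
Put $\delta=\sum_\pm\zeta_\pm/a_\pm$ and $\delta'=\min\{1,\sum_\pm\zeta'_\pm/a_\pm\}$, so that $\delta\le\delta'\le1$. Here $\hat a_\pm\ge a_\pm/2$, and so $|\hat u-u|\le2\delta\le2$. For either sign, Lemma~\ref{lem:event} gives
\[
\Bigl\|\frac{\hat p}{\hat a}-\frac{\nabla a}a\Bigr\|\le\frac{\|\hat p-\nabla a\|+|\hat a-a|}{\hat a}\le\frac{2\zeta}a,\qquad
\Bigl\|\frac{\hat Q}{\hat a}-\frac{\nabla^2a}a\Bigr\|\le\frac{\|\hat Q-\nabla^2a\|+2|\hat a-a|}{\hat a}\le\frac{4\zeta'}a.
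\]
By \eqref{eq:clip}, $\|\hat z-\nabla u\|\le4\delta$ and $\|\hat Z-\nabla^2u\|\le\min\{10,16\sum_\pm\zeta'_\pm/a_\pm\}\le16\delta'$.

The function $\log\sigma'$ is $1$-Lipschitz. So by Lemma~\ref{lem:g}, the derivatives $g',g'',g'''$ are bounded between $u$ and $\hat u$ by $M=6B(\xi+e\sqrt{Va_+a_-})$. Changing one factor at a time, we obtain
\begin{align*}
\|\hat\Gamma-\Gamma\|&\le M(2\delta\cdot2+4\delta)=8M\delta,\\
\|\hat{\mathcal H}-\mathcal H\|&\le M(2\delta\cdot4+4\cdot4\delta+2\delta\cdot6+16\delta')\le52M\delta'.
\end{align*}
Both claims follow, since $\sqrt{a_+a_-}\,\delta\le D$, $\sqrt{a_+a_-}\,\delta'\le D'$ and $52\cdot6e<850$.

\emph{Case 2: $\zeta_+>a_+/2$ or $\zeta_->a_-/2$.}
By symmetry, assume the former. We show that the true and the estimated integrands are both small. First, $\sigma'(u)\le a_+\le4\zeta_+^2/a_+\le4D^2$.

If $\hat u$ is undefined, the estimates are zero. Otherwise $\sigma'(\hat u)=\hat a_+\hat a_-/(\hat a_++\hat a_-)^2$. If $\hat a_++\hat a_-\ge1/2$, then
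\[
\sigma'(\hat u)\le2\hat a_+\le2(a_++\zeta_+)\le6\zeta_+\le12\zeta_+^2/a_+\le12D^2.
\]
If $\hat a_++\hat a_-<1/2$, then $D\ge\zeta_++\zeta_->1/2$, and so $\sigma'(\hat u)\le1/4\le D^2$.

Lemma~\ref{lem:g} now bounds each of $\|\hat\Gamma\|+\|\Gamma\|$ and $\|\hat{\mathcal H}\|+\|\mathcal H\|$ by
\[
10\cdot6B\bigl(\xi+\sqrt{12V}D\bigr)+8\cdot6B\bigl(\xi+2\sqrt VD\bigr)\le850B\bigl(\xi+\sqrt VD\bigr).
\]
Since $D\le D'$, the proof is complete.\qed

\section{Proofs of the claims in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}
If $x\notin\cX$, one of the two events never occurs, and $\hat\Gamma$ and $\hat{\mathcal H}$ vanish. So fix $x\in\cX$ and one of the events $E=E_\pm$. Let $k_0$ be the largest multiple of $q$ with $k_0\le k$. Condition on the history that determines $\theta_{k_0}$, and put $a_0=a(\theta_{k_0})$. Since $(k-k_0)\Delta\le1$ and $\log a$ is $1$-Lipschitz,
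\begin{equation}\label{eq:comparable}
a_0/e\le a(\theta_j)\le ea_0\qquad\text{for }k_0\le j\le k.
\end{equation}

Let $Y_j=(\hat a_j,\hat p_j)-(a(\theta_j),\nabla a(\theta_j))$. The estimate \eqref{eq:refresh} is unbiased, and $\E\|Y_{k_0}\|^2\le2a_0/m$. For $j>k_0$, the factor $e^{l_{\theta_{j-1}}-l_{\theta_j}}$ is the likelihood ratio of $\P_{\theta_{j-1}}$ to $\P_{\theta_j}$. Hence $Y_j-Y_{j-1}$ has mean zero given the past.

This ratio differs from $1$ by at most $e^\Delta-1\le2\Delta$. By \eqref{eq:units}, each summand in \eqref{eq:recursion} therefore has squared norm at most $((2\Delta)^2+(3\Delta)^2)\one_E=13\Delta^2\one_E$. Orthogonality of martingale increments and \eqref{eq:comparable} give
\[
\E\|Y_k\|^2\le\frac{2a_0}m+(k-k_0)\frac{13\Delta^2ea_0}{\Delta m}\le\frac{38a_0}m.
\]
As $\zeta^2\le2\|Y_k\|^2$, a second use of \eqref{eq:comparable} gives $\E[\zeta^2/a(\theta_k)]\le76e/m$. Summing over the two events, we get $\E D\le2\sqrt{76e/m}\le30/\sqrt m$.

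For the Hessian we use \cite[Theorem~4.1.1]{tropp}: for fixed symmetric $d\times d$ matrices $X_i$ and independent uniform signs $\varsigma_i$,
\[
\E\Bigl\|\sum_i\varsigma_iX_i\Bigr\|\le\Bigl(2\log(2d)\,\Bigl\|\sum_iX_i^2\Bigr\|\Bigr)^{1/2}.
\]
The summands $X_i$ of \eqref{eq:Q} satisfy $\|X_i\|^2\le4\one_E(\tau_i)$. Conditionally on $\theta_k$, symmetrization and Jensen's inequality give
\[
\E\|\hat Q_k-\nabla^2a(\theta_k)\|\le\frac2b\sqrt{8b\,a(\theta_k)\log2d}\le6\sqrt{a(\theta_k)\log(2d)/b}.
\]
Thus $\E D'\le30/\sqrt m+12\sqrt{\log(2d)/b}$. The lemma follows by applying Lemma~\ref{lem:stable} and integrating over $\cX$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $\delta^g_k$ and $\delta^H_k$ be the norms of the gradient and Hessian estimation errors at $\theta_k$. With the stated parameters, Lemma~\ref{lem:error} gives
\[
\E\delta^g_k\le1700B\xi\le\frac\epsilon{64}=L\Delta^2,\qquad\E\delta^H_k\le1700B\xi+850B\sqrt\xi\le\sqrt{B\epsilon}\le L\Delta.
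\]
By the optimality conditions for the trust-region subproblem \cite[Corollary~7.2.2]{cgt}, there is $\mu_k\ge0$ with
\[
\widehat\nabla\rho_h(\theta_k)+\widehat\nabla^2\rho_h(\theta_k)s_k=\mu_ks_k,\qquad\widehat\nabla^2\rho_h(\theta_k)\preceq\mu_kI,\qquad\mu_k(\Delta-\|s_k\|)=0.
\]
So the maximum in \eqref{eq:step} equals $\mu_k\|s_k\|^2-\frac12\langle\widehat\nabla^2\rho_h(\theta_k)s_k,s_k\rangle$, which is at least $\mu_k\Delta^2/2$. Since $\nabla^2\rho_h$ is $L$-Lipschitz,
\begin{align}
\rho_h(\theta_{k+1})-\rho_h(\theta_k)&\ge\tfrac12\mu_k\Delta^2-\delta^g_k\Delta-\tfrac12\delta^H_k\Delta^2-\tfrac16L\Delta^3,\label{eq:t1}\\
\|\nabla\rho_h(\theta_{k+1})\|&\le\mu_k\Delta+\delta^g_k+\delta^H_k\Delta+\tfrac12L\Delta^2,\label{eq:t2}\\
\max\{0,\lambda_{\max}(\nabla^2\rho_h(\theta_{k+1}))\}&\le\mu_k+\delta^H_k+L\Delta.\label{eq:t3}
\end{align}
The total increase of $\rho_h$ is at most $B$. Summing \eqref{eq:t1} and taking expectations therefore gives
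\[
\frac1N\sum_{k<N}\E\mu_k\le\frac{2B}{N\Delta^2}+2L\Delta+L\Delta+\frac{L\Delta}3\le\frac{16}3L\Delta.
\]
Averaging \eqref{eq:t2} now gives $\E\|\nabla\rho_h(\bar\theta)\|\le8L\Delta^2\le\epsilon$. Averaging \eqref{eq:t3} gives the curvature bound $8L\Delta=\sqrt{L\epsilon}$.

The batch \eqref{eq:refresh} is drawn at most $1+N\Delta$ times. So the number of trajectories is at most $(1+N\Delta)m+N(\Delta m+1+b)$. This gives \eqref{eq:count}, because $N=\mathcal O(\epsilon^{-3/2})$ and $N\Delta=\mathcal O(\epsilon^{-1})$, with constants depending only on $B$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Notation introduced in this proof is local to it, and subscripts on $\theta$ denote coordinates. Until the last paragraph, $c$ and $C$ denote positive constants that depend only on $h$.

Fix $t_0$ and $\nu>0$ such that $[t_0-3\nu,t_0+3\nu]\subset(0,1)$ and $h'$ has no zero on this interval. Let $\xi_0$ be the value of $w|h'|$ at $t_0+3\nu$. One tail probability will stay near $t_0$. The following lemma places the other.

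\begin{lemma}\label{lem:level}
There is $c_1\in(0,\nu]$, depending only on $h$, with the following property. For each $0<\xi\le\xi_0$ there is $t_*\in(0,1)$ such that, with $w_*=w(t_*)$,
\[
|t_*-t_0|\ge3\nu,\qquad w_*|h'(t_*)|\ge\xi,\qquad w_*h'(t_*)^2\ge cV_h(\xi).
\]
Moreover, $\frac12\le h'(t)/h'(t_*)\le2$ and $|h''(t)|\le C|h'(t_*)|/w_*$ whenever $|t-t_*|\le c_1w_*$.
\end{lemma}
\begin{proof}
Let $V_0=1\vee\max_{|t-t_0|\le3\nu}wh'^2$. If $V_h(\xi)\le2V_0$, take $t_*=t_0+3\nu$. Otherwise take $t_*$ with $w_*|h'(t_*)|\ge\xi$ and $w_*h'(t_*)^2>V_h(\xi)/2>V_0$. In both cases the three inequalities hold, and the third gives $|h'(t_*)|\ge c$.

For $|t-t_*|\le w_*/2$ we have $w(t)\ge w_*/2$, so $|h''(t)|\le2B(1+|h'(t)|)/w_*$. By Gr\"onwall's inequality, $1+|h'(t)|\le e^B(1+|h'(t_*)|)\le C|h'(t_*)|$. This proves the bound on $h''$. Integrating it gives the bound on $h'(t)/h'(t_*)$ when $c_1$ is small.
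\end{proof}

\paragraph{Parameters.}
We use a small absolute constant $c_2\le1/4$, and then constants $C_1,C_2,C_3,K_0\ge1$. Each of the last four is chosen large in terms of $h$, $\varrho$ and the constants before it. Put
\begin{gather*}
\ell=\lceil\log_2(40(n+1))\rceil,\qquad\Lambda=2\log(4\ell),\qquad s=c_2/\ell,\\
\eta=C_1\epsilon,\qquad\xi=C_2\eta\ell^2/c_1,\qquad K=\lfloor1/(C_3\eta\ell^2)\rfloor.
\end{gather*}
If $K<K_0$, then $\epsilon\log^2(2n)$ is bounded below by a constant. The right-hand side in Theorem~\ref{thm:lower} is then at most $1$ for a small enough leading constant, and there is nothing to prove. So assume $K\ge K_0$. Then
\begin{equation}\label{eq:K}
\frac1{2C_3K}\le\eta\ell^2\le\frac1{C_3K},
\end{equation}
and $\xi\le\xi_0$ when $K_0$ is large. Take $t_*$ from Lemma~\ref{lem:level}, and set $\delta=c_1\xi/|h'(t_*)|\le c_1w_*$.

\paragraph{The policy class.}
Write $[K]=\{1,\dots,K\}$. The parameter has \emph{active} coordinates $\theta_k$, indexed by $k=0$ and by $k=(j,i)\in[K]\times[\ell]$. It has one more coordinate on which nothing depends, so that $\lambda_{\max}(\nabla^2\rho_h)\ge0$ everywhere. By \eqref{eq:K}, $d=K\ell+2\le1/\eta\le1/\epsilon$.

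Let $s_0=s/K$ and $s_{ji}=s$. For active $k$, define
\[
y_k=\sin(s_k\theta_k),\qquad x_k=\frac{\cos(s_k\theta_k)}{s_k},\qquad\omega_k=\phi(x_k),\quad\text{where }\phi(x)=\eta\sqrt{x^2+\eta}.
\]
Put $z=Ky_0\in[-K,K]$ and $W=\sum_k\omega_k$. The variable $z$ selects a level of the chain, and the block $y_j=(y_{ji})_{i\in[\ell]}$ stores a guess of the $j$-th key. The term $W$ creates positive curvature at the points where $y_k=\pm1$. We set $y_j=0$ for $j\le0$.

By \eqref{eq:K}, $0\le W\le2\eta\sum_k1/s_k\le4/(c_2C_3)\le1$. We have $|\phi'|\le\eta$, $\phi''=\eta^2(x^2+\eta)^{-3/2}\le\sqrt\eta$ and $|\phi'''|\le3$. Also $x_k'=-y_k$, and $|x_k''|,|x_k'''|\le1$. Hence $|\omega_k'|\le\eta$, $|\omega_k''|\le2$ and $|\omega_k'''|\le7$. It follows that $\|\nabla W\|\le\eta\sqrt d\le1$, $\|\nabla^2W\|\le2$, and $\nabla^2W$ is $7$-Lipschitz.

Define a probability distribution on the levels $-K,\dots,K$ by $\lambda_{-K}(z)=\sigma(1-K-z)$, $\lambda_K(z)=\sigma(z-K)$ and
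\[
\lambda_j(z)=\sigma(z-j)-\sigma(z-j-1)=(1-e^{-1})\,\sigma(z-j)\,\sigma(j+1-z),\qquad|j|<K.
\]
Then $|\lambda_j'|\le\lambda_j$ and $|\lambda_j''|\le2\lambda_j$. Also $\lambda_j(z)\ge c$ when $|j-z|\le10$.

A \emph{word from block $j$} is an element of $\{\pm1\}^\ell$ with independent letters, where letter $i$ equals $\pm1$ with probability $\sigma(\pm\Lambda y_{ji})$. An action is a tuple $(I,U,b_1;J,U',o,i,b_2;b_3)$. The policy $\pi_\theta$ draws its three parts independently.
\begin{enumerate}
\item The level $I$ is uniform on $\{-K,\dots,K\}$. Given $I$, $U$ is a word from block $I$, and $b_1\in\{0,1\}$ is an independent bit with mean $\sigma(z-I)$.
\item The level $J$ has law $\lambda(z)$. Given $J$, $U'$ is a word from block $J$, and $(o,i)$ is independently uniform on $\{-1,0,1\}\times[\ell]$. Let $J'$ be the element of $[K]$ nearest to $J+o$. Given all these, $b_2$ equals $\pm1$ with probability $\sigma(\pm y_{J'i})$.
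\item The bit $b_3\in\{0,1\}$ has mean $\frac12+c_2W$.
\end{enumerate}
For a fixed action, $\log\pi_\theta$ is the sum of a constant, $\log(\frac12\pm c_2W)$, and at most $2\ell+4$ terms of the form $\log\sigma(f(\theta_k))$. Each such $f$ has its first three derivatives bounded by $\Lambda s\le1$, and each coordinate occurs in at most three of these terms. The first three derivatives of $\log\sigma$ are bounded by $1$. So the gradient of $\log\pi_\theta$, its Hessian, and the Lipschitz constant of its Hessian are all $\mathcal O(\Lambda s\sqrt\ell+c_2)=\mathcal O(c_2)$, with absolute constants. We fix $c_2$ so that (A1), (A2) and (A4) hold with $M_d=M_h=L_2=1$.

\paragraph{The MDP.}
The transition probabilities depend on hidden keys $v_1,\dots,v_K\in\{\pm1\}^\ell$. Call a pair $(j,U)$ \emph{valid} if $j\le0$ or $U=v_j$. To each action assign the two numbers
\begin{align*}
f_1&=t_0+\sign(h'(t_0))\,\frac\nu2\Bigl[b_1\bigl(2\cdot\one\{(I,U)\text{ valid}\}-1\bigr)+b_3\Bigr],\\
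f_2&=t_*+\sign(h'(t_*))\,\delta\,\one\{(J,U')\text{ valid and }b_2=v_{J'i}\}.
\end{align*}
Both lie in $(0,1)$. We have $|f_1-t_0|\le\nu$ and $|f_2-t_*|\le\nu$, so their order does not depend on the action.

The states are $-1$, $0$ and $1$, and the initial state is $0$. The horizon is $1$, and the reward is the next state $S_1$. Given the action, $\P(S_1\ge0)=\max\{f_1,f_2\}$ and $\P(S_1=1)=\min\{f_1,f_2\}$. Thus
\[
\rho_h(\theta)=h(q_1)+h(q_2)-h(1),\qquad q_1=\E_\theta f_1,\quad q_2=\E_\theta f_2.
\]

Let $P_j=1$ for $j\le0$, and $P_j=\prod_i\sigma(\Lambda v_{ji}y_{ji})$ for $j\in[K]$. Writing $j'$ for the element of $[K]$ nearest to $j+o$, define
\[
A=\frac1{2K+1}\sum_{j=-K}^K\sigma(z-j)(2P_j-1),\qquad H=\sum_{j=-K}^K\lambda_j(z)P_j\,\frac1{3\ell}\sum_{o=-1}^1\sum_{i=1}^\ell\sigma(v_{j'i}y_{j'i}).
\]
Then $q_1=t_0+\sign(h'(t_0))\frac\nu2(A+\frac12+c_2W)$ and $q_2=t_*+\sign(h'(t_*))\delta H$. Therefore
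\begin{equation}\label{eq:grad}
\nabla\rho_h=\alpha(\nabla A+c_2\nabla W)+\beta\nabla H,\qquad\alpha=\frac\nu2|h'(q_1)|,\quad\beta=\delta|h'(q_2)|.
\end{equation}
By Lemma~\ref{lem:level} and \eqref{eq:K}, for $C_3\ge2C_2$,
\begin{equation}\label{eq:ab}
c\le\alpha\le C,\qquad\frac{C_2\eta\ell^2}2\le\beta\le\frac{2C_2}{C_3K}\le\frac1K.
\end{equation}

We next show that every approximately stationary point reveals a key far along the chain.

\begin{lemma}\label{lem:landscape}
Suppose that $\|\nabla\rho_h(\theta)\|\le10\epsilon$ and $\lambda_{\max}(\nabla^2\rho_h(\theta))\le10\sqrt{\varrho\epsilon}$. Then $z>K/2$, and $\sign(y_j)=v_j$ for $j=\lceil z\rceil$.
\end{lemma}
\begin{proof}
\emph{Step 1: $x_k^2>\eta$ for every active $k$.}
Suppose that $x_k^2\le\eta$. Then $y_k^2=1-s_k^2x_k^2\ge1/2$, and
\[
\omega_k''=\phi''(x_k)y_k^2+\phi'(x_k)x_k''\ge\sqrt\eta/6-\eta.
\]
With $\partial=\partial/\partial\theta_k$, we have
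\[
\partial^2\rho_h=\alpha c_2\omega_k''+\alpha\,\partial^2A+\beta\,\partial^2H+h''(q_1)(\partial q_1)^2+h''(q_2)(\partial q_2)^2.
\]
We claim that $|\partial^pA|\le C\ell^{-p/2}/K$ and $|\partial^pH|\le C\ell^{-p/2}$ for $p=1,2$. If $k=(j,i)$, only one summand of $A$ depends on $\theta_k$, and it does so through one factor. The function $H$ is a convex combination of products of numbers in $[0,1]$, and at most two factors in each product depend on $\theta_k$. Each of these factors has $p$-th derivative at most $C(\Lambda s)^p\le C\ell^{-p/2}$. If $k=0$, the claim follows from $|\partial^pz|\le s^p$, $\sum_j\sigma'(z-j)\le C$, $|\sigma''|\le\sigma'$ and the bounds on $\lambda_j'$ and $\lambda_j''$.

Consequently $|h''(q_1)|(\partial q_1)^2\le C(\eta^2+1/(K^2\ell))$. By Lemma~\ref{lem:level} and $\delta\le w_*$,
\[
|h''(q_2)|(\partial q_2)^2\le C|h'(t_*)|\delta^2/(w_*\ell)\le C\beta/\ell.
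\]
Using \eqref{eq:ab} and then \eqref{eq:K}, we get
\[
\partial^2\rho_h\ge\frac{\alpha c_2}6\sqrt\eta-C\Bigl(\eta+\frac1{K\ell}\Bigr)\ge\Bigl(\frac{\alpha c_2}6-C\sqrt{C_3/K}\Bigr)\sqrt\eta\ge\frac{\alpha c_2}{12}\sqrt{C_1\epsilon},
\]
where the last step holds for large $K_0$. For large $C_1$, this exceeds $10\sqrt{\varrho\epsilon}$, a contradiction.

\emph{Step 2: a large partial derivative fixes the sign of $y_k$.}
View $A$ and $H$ as functions of the variables $y_k$, and put $D_k=\alpha\,\partial A/\partial y_k+\beta\,\partial H/\partial y_k$. We claim that, for $\varsigma\in\{\pm1\}$,
\begin{equation}\label{eq:push}
\varsigma s_kD_k\ge2\alpha c_2\eta\quad\Longrightarrow\quad\varsigma y_k>1/2.
\end{equation}
By Step 1, $\kappa=|x_k|/\sqrt{x_k^2+\eta}$ lies in $[1/\sqrt2,1]$. Put $y=\varsigma y_k$. Since $x_k$ has the sign of $\cos(s_k\theta_k)$, equation \eqref{eq:grad} gives
\[
|\partial\rho_h|=\bigl|\varsigma s_kD_k\sqrt{1-y^2}-\alpha c_2\eta\kappa y\bigr|\ge\alpha c_2\eta\bigl(2\sqrt{1-y^2}-\kappa y\bigr).
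\]
The last bracket is at least $\sqrt3-\frac12$ if $|y|\le\frac12$, and at least $1/(2\sqrt2)$ if $y<-\frac12$. So $y\le\frac12$ would give $|\partial\rho_h|\ge\alpha c_2C_1\epsilon/3$, which exceeds $10\epsilon$ for large $C_1$. This proves \eqref{eq:push}.

\emph{Step 3: the blocks near $z$ are all right or all wrong.}
Let $\mathcal J=\{j\in\{-K,\dots,K\}:|j-z|\le10\}$. Call a block $j\in[K]$ \emph{correct} if $v_{ji}y_{ji}>1/2$ for all $i$. A correct block has $P_j\ge1-\ell e^{-\Lambda/2}=3/4$.

Suppose that $j\in\mathcal J$ and $P_j\ge1/4$. Let $j'\in\{j-1,j,j+1\}\cap[K]$ and $i\in[\ell]$. Every summand of $A$ and $H$ is non-decreasing in $v_{j'i}y_{j'i}$. Keeping one term of the derivative of $H$, we get from \eqref{eq:ab} that
\[
v_{j'i}\,sD_{j'i}\ge s\beta\,\lambda_j(z)\,\frac{\sigma'(1)}{12\ell}\ge c\,C_2c_2\eta\ge2\alpha c_2\eta
\]
for large $C_2$. By \eqref{eq:push}, block $j'$ is correct.

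The set $\mathcal J$ consists of consecutive integers, and $P_j=1$ for $j\le0$. By induction along $\mathcal J$, one of the following holds:
\begin{itemize}
\item[(a)] $P_j<1/4$ for all $j\in\mathcal J$;
\item[(b)] $P_j\ge3/4$ for all $j\in\mathcal J$, and every block in $\mathcal J\cap[K]$ is correct.
\end{itemize}

\emph{Step 4: the position of $z$.}
Put $\varsigma=-1$ in case (a) and $\varsigma=1$ in case (b). Then $\varsigma(2P_j-1)\ge1/2$ on $\mathcal J$. We have $\sum_{j\in\mathcal J}\sigma'(z-j)\ge\sigma'(1/2)>0.2$. Since $\sigma'(x)\le e^{-|x|}$, we also have $\sum_{j\notin\mathcal J}\sigma'(z-j)<0.01$. Hence $\varsigma\,\partial A/\partial z\ge0.09/(2K+1)$, while $|\partial H/\partial z|\le\sum_j\lambda_j=1$. As $z=Ky_0$, \eqref{eq:ab} gives
\[
\varsigma D_0\ge0.03\alpha-2C_2/C_3\ge\alpha/50
\]
for large $C_3$. By \eqref{eq:K}, $\varsigma s_0D_0\ge\alpha c_2/(50K\ell)\ge2\alpha c_2\eta$ once $C_3\ge100$. So $\varsigma z>K/2$ by \eqref{eq:push}.

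In case (a), the set $\mathcal J$ would then contain a level $j\le0$, where $P_j=1$. This is impossible. Thus (b) holds and $z>K/2$. Finally $\lceil z\rceil\in\mathcal J\cap[K]$, so this block is correct.
\end{proof}

\paragraph{The cost of one key.}
Draw the keys independently and uniformly. We regard the sampling of actions as part of the algorithm's internal randomness, and we may assume that it plays exactly $n$ rounds. Append an action in round $n+1$, computed from the output $\bar\theta$. It has $I=\lceil z\rceil$ and $U=\sign(y_I)$, with ties and the other components fixed arbitrarily.

Set $\tau_0=1$. For $j\in[K]$, let $\tau_j$ be the first round in which $(I,U)$ or $(J,U')$ is a valid pair of level at least $j$. Set $\tau_j=\infty$ if there is no such round. Then $\tau_0\le\tau_1\le\dots\le\tau_K$.

Let $K'=\lceil K/2\rceil$. Since $\lambda_{\max}(\nabla^2\rho_h)\ge0$, Markov's inequality shows that $\bar\theta$ satisfies the hypotheses of Lemma~\ref{lem:landscape} with probability at least $4/5$. Hence
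\begin{equation}\label{eq:success}
\P(\tau_{K'}\le n+1)\ge4/5.
\end{equation}

\begin{lemma}\label{lem:onekey}
Let $N_0=\nu w_*/(200\delta^2)$. For each $j\in[K]$, the event
\[
F_j=\{\tau_j\le n+1\text{ and }\tau_j\le\tau_{j-1}+N_0\}
\]
has probability at most $1/10$.
\end{lemma}
\begin{proof}
Define a second environment as follows. Replace the indicator in $f_1$ by $0$ when $I\ge j$. Replace the indicator in $f_2$ by $0$ when $J\ge j$ or $J'\ge j$. Let $\P'$ be the joint law of the keys and the interaction when the same algorithm runs in this environment. Under $\P'$, the actions are independent of $v_j,\dots,v_K$. Each action contains two pairs, so
\[
\P'(F_j)\le\P'(\tau_j\le n+1)\le2(n+1)2^{-\ell}\le1/20.
\]

Stop the interaction in round $\tau=\min\{\tau_j,\tau_{j-1}+\lfloor N_0\rfloor,n+1\}$, after the action is chosen and before its outcome is seen. Whether to stop is determined by the keys and the actions so far. The event $F_j=\{\tau=\tau_j\}$ is determined by the keys and the stopped interaction.

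In rounds before $\tau_j$, the two environments have the same $f_1$. In rounds before $\tau_{j-1}$, they also have the same $f_2$. Indeed, such rounds exist only if $j\ge2$. In that case either of $J\ge j$ and $J'\ge j$ implies $J\ge j-1$, so $(J,U')$ is not valid.

At most $N_0$ other rounds precede $\tau$. If the outcome laws differ in such a round, then $f_2=t_*\pm\delta$ under $\P$ and $f_2=t_*$ under $\P'$. Two outcome probabilities then differ by $\delta$. Under $\P'$ they are at least $2\nu$ and at least $w_*$, respectively. So the $\chi^2$-divergence, and hence the Kullback--Leibler divergence, is at most
\[
\delta^2\Bigl(\frac1{2\nu}+\frac1{w_*}\Bigr)\le\frac{\delta^2}{\nu w_*}.
\]
By the chain rule, the Kullback--Leibler divergence of $\P$ from $\P'$, restricted to the keys and the stopped interaction, is at most $1/200$. Pinsker's inequality gives $\P(F_j)\le\P'(F_j)+1/20\le1/10$.
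\end{proof}

\paragraph{Conclusion of the proof.}
By Lemma~\ref{lem:onekey} and Markov's inequality, the probability that at least $K'/2$ of the events $F_1,\dots,F_{K'}$ occur is at most $1/5$. By \eqref{eq:success}, there is therefore an outcome in which $\tau_{K'}\le n+1$ and at least $K'/2$ of the gaps $\tau_j-\tau_{j-1}$ with $j\le K'$ exceed $N_0$. Hence $n\ge KN_0/4$.

Now let constants depend on both $h$ and $\varrho$. By \eqref{eq:K}, $K\ge c/\xi$. By Lemma~\ref{lem:level},
\[
N_0=\frac{\nu\,w_*h'(t_*)^2}{200c_1^2\xi^2}\ge\frac{cV_h(\xi)}{\xi^2}.
\]
So $n\ge c\,\cN_h(\xi)$. Since $\xi\le C\epsilon\log^2(2n)$ and $\cN_h$ is non-increasing, Theorem~\ref{thm:lower} follows.\qed

\end{document}
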